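\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\ghi}{\overline{\gamma}}
\newcommand{\fh}{\widehat f}

\begin{document}

\title{Sharp Thresholds for Arbitrary Cut Schedules in a General-Variable Branch-and-Cut Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A branch-and-cut tree proves a target bound $Z$ partly by cutting and partly by branching. In the abstract model with one branching variable, Jiang found the limiting share of the cuts in a smallest tree, assuming that the total gain $C_k$ of $k$ cuts is such that $C_k/\log k$ has a limit. We remove this assumption and allow many variables, with different gains and limited multiplicities.

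The variables enter through an explicit concave function $B$, and the threshold scale for cuts is $B(\log k)$. This scale can be $\log k$, a fractional power of $\log k$, or $\log\log k$. For every cut schedule, and every pool of variables with bounded gains and bounded asymmetry that can prove all targets, we determine all limit points of the cut share and of the normalized tree size. Each converges if and only if $\gamma=\lim C_k/B(\log k)$ exists in $[0,\infty]$, and the share then tends to $\gamma/(1+\gamma)$. For finite pools we determine the minimal size up to a factor that does not depend on the number of variables. Finally, if a node below $k$ cuts takes time $k^{p+o(1)}$, a second threshold appears at $\gamma=p$. Above it the limiting share is unchanged. Below it we compute the share whenever $B$ is regularly varying.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C10, 90C11, 90C57
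\end{abstract}

\section{Introduction}

Mixed-integer solvers certify bounds by branch-and-cut (B\&C), which joins branch-and-bound~\cite{land} with cutting planes~\cite{gomory}. A branching step improves the bound at the price of a second subproblem. A cut creates no second subproblem, but successive cuts tend to gain less and to slow the relaxation down. The combination can be exponentially more efficient than either method alone~\cite{basu}.

Abstract models study this tradeoff by keeping only the gain of each step. Le Bodic and Nemhauser~\cite{lebodic} introduced such models for pure branching, with a single variable, with several reusable variables, and with general variables of limited multiplicity. They showed that the last problem is \#P-hard. Anderson, Le Bodic, and Morgan~\cite{anderson} showed that its optimal trees may even have to branch first on a dominated variable. Kazachkov, Le Bodic, and Sankaranarayanan~\cite{kazachkov} added cuts and node processing times to the single-variable model. Han and Kazachkov~\cite{han} extended that model, proved that root cuts are optimal under symmetric branching, and bounded their loss under asymmetric branching. The work closest to ours is that of Jiang~\cite{jiang}, whose main theorem we recall below.

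We combine the general variables of~\cite{lebodic} with the cut schedules of~\cite{kazachkov,jiang}. A \emph{pool} is a nonempty finite or countable family of variables $(\ell_i,r_i)$ with $0<\ell_i\le r_i$ and finite \emph{asymmetry} $\rho=\sup_i r_i/\ell_i$. A \emph{cut schedule} is a sequence $c_1,c_2,\ldots\ge0$, with partial sums $C_k$ and $C_0=0$. A B\&C tree is a finite rooted tree whose inner nodes are \emph{cut nodes}, with one child, and \emph{branch nodes}, with two. A branch node selects a variable $i$ that is not used above it, and its children gain $\ell_i$ and $r_i$. Multiplicities are expressed by listing a pair repeatedly. In particular, the single-variable model consists of infinitely many copies of one pair $(\ell,r)$.

For a node $v$, let $U(v)$ be the set of variables used strictly above $v$, let $g(v)$ be the gain that $v$ receives from them, and let $k(v)$ be the number of cut nodes strictly above $v$. The tree \emph{proves} $Z$ if $g(v)+C_{k(v)}\ge Z$ at every leaf. We write $S^*(Z)$ for the least number of nodes of such a tree. We write $L(z)$ and $N(z)=2L(z)-1$ for the least numbers of leaves and of nodes of a tree that proves $z$ without cuts. Both equal $1$ for $z\le0$. In a \emph{cut-and-branch tree}, all cut nodes precede the first branch node.

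For statements about $Z\to\infty$ we fix a pool that is \emph{admissible}, meaning that
\[
\sup_i r_i<\infty\qquad\text{and}\qquad\sum_i\ell_i=\infty .
\]
The second condition says that branching can prove every target. Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$.

In the single-variable model, let $\lstar$ solve $e^{-\lstar\ell}+e^{-\lstar r}=1$, and suppose that $C_k/\log k\to\gamma_0\in[0,\infty]$. Jiang~\cite[Theorem~4.3]{jiang} proves that $\log S^*(Z)/Z\to\lstar/(1+\gamma_0\lstar)$, and that the share of $Z$ proved by the cuts of a smallest cut-and-branch tree tends to $\gamma_0\lstar/(1+\gamma_0\lstar)$. His concluding section asks about oscillating schedules, varying gains, multiple variables, and time functions. These problems lead to the following question.

\begin{center}\itshape
Which scale decides the share of the cuts when good branching variables run out, and what happens when the schedule has no limit or cuts slow the nodes down?
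\end{center}

Section~\ref{sec:contrib} describes our answers. Section~\ref{sec:profile} treats pure branching, and Section~\ref{sec:threshold} proves the classification of cut schedules. Section~\ref{sec:time} turns to time functions, and Section~\ref{sec:conclusion} lists the cases left open.

\section{Contributions}\label{sec:contrib}

The rate $\lstar$ is replaced by a function. For $\lambda\ge0$ put
\[
\psi_i(\lambda)=\log\bigl(e^{-\lambda\ell_i}+e^{-\lambda r_i}\bigr),\qquad
\psi_i^{\pm}=\max\{\pm\psi_i,0\},
\]
and define the \emph{branching profile} $B$ of the pool by
\begin{equation}\label{eq:B}
\Psi(\lambda)=\sum_i\psi_i^-(\lambda),\qquad
B(x)=\inf_{\lambda>0}\frac{x+\Psi(\lambda)}{\lambda}\quad(x\ge0).
\end{equation}
In the single-variable model, $\Psi$ is zero up to $\lstar$ and infinite beyond it, so $B(x)=x/\lstar$.

First, we extend the two-sided branching bounds of~\cite[Theorem~3.1]{jiang}. A preparatory lemma shows that $B(x)$ is asymptotically the best bound provable with $e^x$ leaves. For finite pools, Theorem~\ref{thm:constant} then determines $L(z)$ up to a factor $O(\rho)$, whatever the number of variables. It also shows that the ratio rule of~\cite{lebodic} is optimal within this factor.

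Second, our main result, Theorem~\ref{thm:main}, covers every admissible pool and every cut schedule. Let $\glo$ and $\ghi$ be the lower and upper limits of $C_k/B(\log k)$. The limit points of $B(\log S^*(Z))/Z$ fill the interval $[1/(1+\ghi),1/(1+\glo)]$. For nonincreasing $c_i$, those of the cut share fill $[\glo/(1+\glo),\ghi/(1+\ghi)]$. For other schedules the right endpoint can be larger, and we determine it exactly. Jiang's theorem is the case of a single variable with $\glo=\ghi$. Even for a single variable the result says more: it settles the oscillating case and shows that his hypothesis is necessary for either limit to exist. Corollary~\ref{cor:pools} computes the threshold scale for multiple variables and for decaying gains.

Third, Theorem~\ref{thm:time} treats node times $k^{p+o(1)}$ when $\glo=\ghi=\gamma$. For $\gamma>p$ the share $\gamma/(1+\gamma)$ persists in every admissible pool. Below $p$ it jumps to zero in the single-variable model, whereas it decreases continuously for power-law gains. The theorem applies to minimal-time trees with cuts anywhere. This needs a direct argument, because with limited multiplicities root cuts can be exponentially worse than local cuts (Proposition~\ref{prop:gap}).

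\section{The branching profile of a pool}\label{sec:profile}

The function $\psi_i$ is convex, equals $\log2$ at $0$, and has slope in $[-r_i,-\ell_i]$. Let $\lambda_i$ be its zero, so that $e^{\lambda_i}$ is the growth ratio of~\cite{lebodic}. We have
\begin{equation}\label{eq:elem}
\lambda_i\ge\frac{\log2}{r_i},\qquad
\lambda\ell_i-\log2\le\psi_i^-(\lambda)\le\lambda\ell_i .
\end{equation}
Letting $\lambda\to\infty$ in~\eqref{eq:B} shows that $B(x)\le\sum_i\ell_i$.

We count nodes by means of a random path. This is the device behind Kraft's inequality and Kullmann's bounds on tree size~\cite{kullmann}, and we combine it with the exponential tilting used in Chernoff bounds. The \emph{$\lambda$-walk} starts at the root and passes through cut nodes. At a branch node with variable $i$, it moves to the two children with probabilities $e^{-\lambda\ell_i-\psi_i(\lambda)}$ and $e^{-\lambda r_i-\psi_i(\lambda)}$. If $\Psi(\lambda)<\infty$, it visits $v$ with probability
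\begin{equation}\label{eq:walk}
P_\lambda(v)=\exp\bigl(\Psi(\lambda)-\lambda g(v)-D_{U(v)}(\lambda)\bigr),
\qquad
D_U=\sum_{i\in U}\psi_i^++\sum_{i\notin U}\psi_i^-\ge0 .
\end{equation}

Number a finite pool so that $\lambda_1\le\dots\le\lambda_n$. For $0<z\le\sum_i\ell_i$, the \emph{ratio tree} branches on variable $i$ at every node $v$ of depth $i-1$ with $g(v)<z$. This is the tree built by the ratio rule of~\cite{lebodic}. It proves $z$, and we write $R(z)$ for its number of leaves.

\begin{lemma}\label{lem:profile}
For every pool the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $x\ge0$ and $L(z)\le e^x$, then $z\le B(x)$.
\item If $x>0$, $0<\eps<1$ and $B(x)<\infty$, then $L((1-\eps)B(x))\le4\rho e^x/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a tree without cuts that proves $z$ with at most $e^x$ leaves, and any $\lambda>0$ with $\Psi(\lambda)<\infty$. Some leaf has $P_\lambda(v)\ge e^{-x}$. By~\eqref{eq:walk}, $\lambda z\le\lambda g(v)\le x+\Psi(\lambda)$.

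(b) We may assume $B(x)>0$. Let the pool first be finite, and consider the ratio tree for $z=(1-\eps)B(x)$. It uses the variables $1,\dots,d$, where $d$ is least with $\ell_1+\dots+\ell_d\ge z$. Let $M_i$ be the number of its nodes that branch on $i$. The ordering gives $D_{\{1,\dots,i-1\}}(\lambda_i)=0$, and~\eqref{eq:B} gives $\Psi(\lambda_i)\ge\lambda_iB(x)-x$. So the $\lambda_i$-walk visits each of these nodes with probability at least $e^{\eps\lambda_iB(x)-x}$, and it visits at most one of them. Using $e^{-a}\le1/(ea)$ for $a>0$ and~\eqref{eq:elem}, we get
\[
M_i\le e^{x-\eps\lambda_iB(x)}\le e^x\min\Bigl\{1,\frac{\rho\ell_i}{\eps B(x)}\Bigr\}.
\]
Since $\sum_{i<d}\ell_i<B(x)$, it follows that $R(z)=1+\sum_{i\le d}M_i\le(2+\rho/\eps)e^x$.

For an infinite pool, let $\Psi_n$ and $B_n$ belong to the first $n$ variables of some enumeration. We claim that $\sup_nB_n(x)=B(x)$. Otherwise there are $z<B(x)$ and $t_n>0$ with $x+\Psi_n(t_n)<t_nz$ for all $n$. Then $t_n>x/z$, so a subsequence converges to some $t\in(0,\infty]$. For fixed $m$ and $n\ge m$ we have $(x+\Psi_m(t_n))/t_n<z$. Let $n\to\infty$ and then $m\to\infty$. If $t<\infty$, this gives $(x+\Psi(t))/t\le z$. If $t=\infty$, it gives $\sum_i\ell_i\le z$ by~\eqref{eq:elem}. Both contradict $z<B(x)$. Now choose $n$ with $B_n(x)\ge(1-\eps/2)B(x)$ and apply the finite case with $\eps/2$. The resulting tree has at most $(2+2\rho/\eps)e^x\le4\rho e^x/\eps$ leaves.
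\end{proof}

For an admissible pool, $\Psi$ vanishes near $0$ by~\eqref{eq:elem}, so $B$ is finite and $B(0)=0$. The function $B$ is concave and nondecreasing by definition, and unbounded by Lemma~\ref{lem:profile}(a). Hence it is strictly increasing, and
\begin{equation}\label{eq:concave}
B(x+x')\le B(x)+B(x'),\qquad B(tx)\ge tB(x)\quad(0\le t\le1).
\end{equation}
In particular, multiplying $k$ by a constant changes $B(\log k)$ by $O(1)$.

\begin{corollary}\label{cor:inverse}
For an admissible pool, as $Z\to\infty$ and uniformly in $z\le Z$,
\begin{equation}\label{eq:inverse}
z_+\le B(\log N(z))\le z_++o(Z).
\end{equation}
\end{corollary}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:profile}(a), and it shows that $L=L(z)\to\infty$ as $z\to\infty$. Apply part (b) with $x=\log L-2\log\log L$ and $\eps=1/\log L$. For large $z$ we have $4\rho e^x/\eps<L$, so
\[
z>(1-\eps)B(x)\ge(1-\eps)\frac{x}{\log N(z)}\,B(\log N(z)).
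\]
Thus $B(\log N(z))/z\to1$. Uniformity follows because $N$ is bounded on each half-line $(-\infty,z_0]$.
\end{proof}

Corollary~\ref{cor:inverse} suffices for the limit theorems. For finite pools we can also determine $L(z)$ itself, up to a factor that depends only on $\rho$. The idea is to use many walks at once, chosen so that no leaf is favorable to more than a few of them.

\begin{theorem}\label{thm:constant}
For a pool of $n$ variables, let $K=\max_ie^{\lambda_ir_i}$ and $s=1+\lceil\log_2(1+\rho)\rceil$. There are $0<\mu_1<\dots<\mu_m$ with $m\le n$, depending only on the pool, such that $E(z)=\sum_{h=1}^me^{\mu_hz-\Psi(\mu_h)}$ satisfies
\[
\frac{E(z)}{6s}\le L(z)\le R(z)\le1+e^2KE(z)
\qquad\text{for }0<z\le\sum_i\ell_i .
\]
In particular, $R(z)\le800\rho\,L(z)$.
\end{theorem}

\begin{proof}
\emph{Choice of the points.} The set
\[
J_i=\Bigl\{\lambda\ge0:\ \sum_{j\le i}\psi_j^+(\lambda)\le1,\ \ \sum_{j\ge i}\psi_j^-(\lambda)\le1\Bigr\}
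\]
is a compact interval containing $\lambda_i$. The first sum vanishes for $\lambda\ge\lambda_i$, and the second for $\lambda\le\lambda_i$. Let $\mu_1$ be the smallest right endpoint of these intervals. As long as some intervals lie strictly to the right of $\mu_{h-1}$, let $\mu_h$ be the smallest right endpoint among them. Then every $J_i$ contains some $\mu_h$.

For $h\ge2$ put $I_h=\{j:\mu_{h-1}<\lambda_j\le\mu_h\}$, and let $J_i$ be the interval that defines $\mu_h$. Its second sum equals $1$ at $\mu_h$, and its first sum exceeds $1$ at $\mu_{h-1}$. As $\mu_{h-1}<\lambda_i\le\mu_h$, all nonzero terms of these two sums have $j\in I_h$. Therefore
\begin{equation}\label{eq:block}
\sum_{j\in I_h}\psi_j^-(\mu_h)\ge1,\qquad
\sum_{j\in I_h}\psi_j^+(\mu_{h-1})\ge1 .
\end{equation}

\emph{Lower bound.} We claim that for $1\le a\le m-s$,
\begin{equation}\label{eq:window}
\sum_{j\in I_{a+1}\cup\dots\cup I_{a+s}}\min\{\psi_j^+(\mu_a),\psi_j^-(\mu_{a+s})\}\ge1 .
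\end{equation}
Suppose first that $\mu_h-\mu_a\le2(\mu_{h-1}-\mu_a)$ for some $h$ with $a+2\le h\le a+s$. Every $j\in I_h$ then has $\lambda_j\ge(\mu_a+\mu_h)/2$, so convexity gives $\psi_j(\mu_a)+\psi_j(\mu_h)\ge0$. Its term in~\eqref{eq:window} is thus at least $\psi_j^-(\mu_h)$, and~\eqref{eq:block} applies. If there is no such $h$, then
\[
\mu_{a+s}-\mu_a\ge2^{s-1}(\mu_{a+1}-\mu_a)\ge(1+\rho)(\mu_{a+1}-\mu_a).
\]
For $j\in I_{a+1}$ the slope bounds now give
\[
\psi_j^+(\mu_a)\le r_j(\mu_{a+1}-\mu_a)\le\ell_j(\mu_{a+s}-\mu_{a+1})\le\psi_j^-(\mu_{a+s}),
\]
and~\eqref{eq:block} again proves the claim.

Each $\psi_j^+$ is nonincreasing and each $\psi_j^-$ is nondecreasing. Adding~\eqref{eq:window} over disjoint windows, we obtain for every set $U$ and all $h\le h'$
\[
D_U(\mu_h)+D_U(\mu_{h'})\ge\sum_j\min\{\psi_j^+(\mu_h),\psi_j^-(\mu_{h'})\}\ge\Bigl\lfloor\frac{h'-h}{s}\Bigr\rfloor .
\]
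If $h_0$ minimizes $D_U(\mu_h)$, then $D_U(\mu_h)\ge\frac12\lfloor|h-h_0|/s\rfloor$ for all $h$. Hence $\sum_he^{-D_U(\mu_h)}\le2s/(1-e^{-1/2})\le6s$. Summing~\eqref{eq:walk} over the leaves $v$ of an optimal tree gives
\[
E(z)=\sum_h\sum_vP_{\mu_h}(v)e^{\mu_hz-\Psi(\mu_h)}
\le\sum_v\sum_he^{-D_{U(v)}(\mu_h)}\le6sL(z).
\]

\emph{Upper bound.} Fix $\mu=\mu_h$, and let $W$ be the set of nodes of the ratio tree that branch on a variable $i$ with $\mu\in J_i$. These nodes have $D_{U(v)}(\mu)\le1$, so
\begin{equation}\label{eq:W}
|W|\le e^{1+\mu z-\Psi(\mu)}\sum_{v\in W}P_\mu(v)e^{-\mu(z-g(v))}.
\end{equation}
For every $j$ we have $e^{-\mu\ell_j-\psi_j^+(\mu)}\le e^{-\lambda_j\ell_j}\le1-1/K$. The first inequality is clear for $\mu\ge\lambda_j$. For $\mu<\lambda_j$ it holds because $e^{-\mu\ell_j-\psi_j(\mu)}=1/(1+e^{-\mu(r_j-\ell_j)})$ is nondecreasing in $\mu$.

List the nodes of $W$ on one root-to-leaf path from the bottom up as $v_0,v_1,\dots$. Since $g(v_0)<z$, the difference $z-g(v_q)$ is at least the sum of $\ell_j$ over the variables of $v_1,\dots,v_q$. These variables precede that of $v_0$, so their values $\psi_j^+(\mu)$ add up to at most $1$. Thus $e^{-\mu(z-g(v_q))}\le e(1-1/K)^q$, and the total along the path is at most $eK$. The sum in~\eqref{eq:W} is the expectation of this total. Adding over $h$ bounds the number of branch nodes by $e^2KE(z)$.

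\emph{The constant.} We have $K\ge2$. A variable attaining $K$ has $\lambda_i\ell_i=-\log(1-1/K)\le2/K$, so $K\log K\le2\rho$. Considering separately $K\ge\sqrt{1+\rho}$ and $K<\sqrt{1+\rho}$, we find $K\le4\rho/\log(1+\rho)$. Since $s\le3\log_2(1+\rho)$, we get $Ks\le18\rho$ and $1+6e^2Ks\le800\rho$.
\end{proof}

\section{A threshold for arbitrary cut schedules}\label{sec:threshold}

We now add cuts. The root-cut reduction of~\cite[Lemma~7]{kazachkov} and~\cite[Lemma~4.1]{jiang} does not depend on the branching variables, and we repeat its short proof.

\begin{lemma}\label{lem:root}
For every pool and every provable target $Z$, some tree of minimal size is a cut-and-branch tree. Hence
\begin{equation}\label{eq:size}
S^*(Z)=\min_{k\ge0}\{k+N(Z-C_k)\}.
\end{equation}
\end{lemma}

\begin{proof}
If a tree has $k$ cut nodes in total, contract them and attach a path of $k$ cut nodes above the root. The size is unchanged. Each leaf $v$ keeps $g(v)$, and its gain from cuts changes from $C_{k(v)}$ to $C_k\ge C_{k(v)}$.
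\end{proof}

For a finite pool, \eqref{eq:size} and Theorem~\ref{thm:constant} determine $S^*(Z)$ within a factor $O(\rho)$ for every schedule and target. From now on the pool is admissible. Let $k^*(Z)$ be any minimizer in~\eqref{eq:size}, and define the cut share and the normalized size by
\[
\fh(Z)=\frac{\min\{C_{k^*(Z)},Z\}}{Z},\qquad
\sigma(Z)=\frac{B(\log S^*(Z))}{Z}.
\]
The schedule enters through
\[
\glo=\liminf_{k\to\infty}\frac{C_k}{B(\log k)},\qquad
\ghi=\limsup_{k\to\infty}\frac{C_k}{B(\log k)},
\]
and through the \emph{activation levels}
\[
A_0=0,\qquad A_k=\max_{0\le j<k}\{C_j+B(\log(k-j))\}\quad(k\ge1).
\]
Informally, $A_k$ is the largest target that can be proved with fewer nodes than $k$ cuts would take. The levels are nondecreasing and tend to infinity. Monotonicity of $C$ and $B$, and the choice $j=\lfloor k/2\rfloor$, give
\begin{equation}\label{eq:A}
A_k\le C_k+B(\log k),\qquad
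\liminf_{k\to\infty}\frac{A_k}{B(\log k)}\ge1+\glo .
\end{equation}

The next lemma locates the optimal number of cuts. The $k$th cut is not used when $Z$ is well below $A_k$, and its benefit is essentially collected once $Z$ is well above $A_k$.

\begin{lemma}\label{lem:locate}
Write $S=S^*(Z)$ and $k^*=k^*(Z)$. As $Z\to\infty$, we have $S\to\infty$ and the following.
\begin{enumerate}[label=(\alph*)]
\item $Z\le C_{k^*}+B(\log S)$, and $A_{k^*}\le A_{S-1}\le(1+o(1))Z$.
\item For fixed $\delta\in(0,1)$, uniformly over all $k$ with $A_k\le(1-\delta)Z$,
\[
\fh(Z)\ge\min\{C_k/Z,1\}-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^*=Z-C_{k^*}$, so that $S=k^*+N(z^*)$ and $k^*\le S-1$.

(a) By~\eqref{eq:inverse}, $z^*\le B(\log S)$. Thus $Z\le C_S+B(\log S)$, which forces $S\to\infty$. For $j\le S-2$, formula~\eqref{eq:size} gives $N(Z-C_j)\ge S-j\ge2$. Hence $Z-C_j>0$, and~\eqref{eq:inverse} yields $B(\log(S-j))\le Z-C_j+o(Z)$ uniformly in $j$. Maximizing over $j$ bounds $A_{S-1}$.

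(b) The claim is clear for $k\le k^*$. For $k>k^*$, optimality gives
\[
N(z^*)\le k-k^*+N(Z-C_k)\le2\max\{k-k^*,N(Z-C_k)\}.
\]
By~\eqref{eq:concave} and~\eqref{eq:inverse},
\[
z^*_+\le\max\{B(\log(k-k^*)),\,(Z-C_k)_+\}+o(Z).
\]
The first entry of the maximum is at most $A_k-C_{k^*}\le z^*-\delta Z$. For large $Z$ we must therefore have $z^*_+\le(Z-C_k)_++o(Z)$. Since $\fh(Z)=1-z^*_+/Z$, this is the claim.
\end{proof}

We can now describe all limit points. For $\gamma=\infty$ we read $1/(1+\gamma)$ as $0$ and $\gamma/(1+\gamma)$ as $1$.

\begin{theorem}\label{thm:main}
Take any admissible pool, any cut schedule, and any choice of minimizers $k^*(Z)$. Put $\eta=\min\{1,\limsup_kC_k/A_k\}$. As $Z\to\infty$, the sets of limit points of $\sigma(Z)$ and of $\fh(Z)$ are exactly
\[
\Bigl[\frac1{1+\ghi},\ \frac1{1+\glo}\Bigr]
\qquad\text{and}\qquad
\Bigl[\frac{\glo}{1+\glo},\ \eta\Bigr],
\]
respectively. Moreover, $\eta\ge\ghi/(1+\ghi)$, with equality if $\glo=\ghi$ or if the $c_i$ are nonincreasing. Consequently, each of $\sigma$ and $\fh$ converges if and only if $\gamma=\lim_kC_k/B(\log k)$ exists in $[0,\infty]$, and in that case
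\[
\frac{B(\log S^*(Z))}{Z}\to\frac1{1+\gamma},\qquad
\fh(Z)\to\frac{\gamma}{1+\gamma}.
\]
\end{theorem}

\begin{proof}
\emph{Extreme limit points of $\sigma$.} Lemma~\ref{lem:locate}(a) gives
\[
(1-o(1))\frac{A_{S-1}}{B(\log S)}\le\frac1{\sigma(Z)}\le1+\frac{C_S}{B(\log S)}.
\]
By~\eqref{eq:A}, all limit points of $\sigma$ lie in the stated interval. Now take the targets $Z_k=C_k+B(\log k)$, which increase strictly to infinity. For $S=S^*(Z_k)$ we have $Z_k\le C_S+B(\log S)$, so $S\ge k$. On the other hand, $S\le k+N(B(\log k))$, so $B(\log S)\le B(\log k)+o(Z_k)$ by~\eqref{eq:concave} and~\eqref{eq:inverse}. Thus
\[
\sigma(Z_k)=\frac{1}{1+C_k/B(\log k)}+o(1),
\]
and both endpoints are limit points.

\emph{Lower limit of $\fh$.} Lemma~\ref{lem:locate}(a) gives $\fh\ge1-\sigma$, so $\liminf\fh\ge\glo/(1+\glo)$. For the reverse inequality we may assume $\glo<\infty$. Fix $\delta\in(0,1)$, let $k\to\infty$ along a sequence with $C_k/B(\log k)\to\glo$, and take $Z=(1-\delta)A_k$. Eventually $A_{k^*}<A_k$ by Lemma~\ref{lem:locate}(a), and so $k^*<k$. By~\eqref{eq:A},
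\[
\fh(Z)\le\frac{C_k}{(1-\delta)A_k}\le\frac{\glo}{(1-\delta)(1+\glo)}+o(1).
\]
Now let $\delta\to0$.

\emph{Upper limit of $\fh$.} Along targets with bounded $k^*$, the share tends to $0$. Along targets with $k^*\to\infty$, Lemma~\ref{lem:locate}(a) gives $\fh(Z)\le(1+o(1))C_{k^*}/A_{k^*}$. As $\fh\le1$, we obtain $\limsup\fh\le\eta$. Conversely, at $Z=A_k/(1-\delta)$, Lemma~\ref{lem:locate}(b) gives $\fh(Z)\ge\min\{(1-\delta)C_k/A_k,1\}-o(1)$. Hence $\limsup\fh=\eta$.

\emph{Intermediate values.} Fix $\delta\in(0,1)$, and let $h$ be either $\sigma$ or $\fh$. We claim that for all large $Z$,
\begin{equation}\label{eq:slow}
h(Z')\ge h(Z)-3\delta\qquad\text{whenever }1+\delta\le Z'/Z\le(1+\delta)^2 .
\end{equation}
Since $h\le1+o(1)$ and $Z/Z'\ge1-2\delta$, it suffices to show $h(Z')\ge h(Z)Z/Z'-o(1)$. For $\sigma$ this follows from monotonicity of $S^*$. For $\fh$, Lemma~\ref{lem:locate}(a) gives $A_{k^*(Z)}\le(1-\delta/3)Z'$ for large $Z$, and we apply part (b) at the target $Z'$ with $k=k^*(Z)$.

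Let $\liminf h<t<\limsup h$. Choose a large $Z$ with $h(Z)>t$, and then $Z''\ge(1+\delta)Z$ with $h(Z'')<t$. These two targets are joined by a geometric progression with ratio in $[1+\delta,(1+\delta)^2]$. By~\eqref{eq:slow}, its first term with $h<t$ has $h\ge t-3\delta$. As $\delta$ can be arbitrarily small and $Z$ arbitrarily large, $t$ is a limit point.

\emph{The value of $\eta$.} The first part of~\eqref{eq:A} gives $\eta\ge\ghi/(1+\ghi)$. If $\glo=\ghi$, equality is trivial when this value is infinite, and follows from the second part of~\eqref{eq:A} when it is finite. If the $c_i$ are nonincreasing, then $C_j\ge(j/k)C_k$ for $j\le k$. The choice $j=\lfloor(1-\delta)k\rfloor$ then gives
\[
A_k\ge(1-\delta-1/k)C_k+B(\log k)-B(\log(1/\delta)).
\]
Hence $A_k\sim C_k+B(\log k)$, and equality holds again. It follows that each of the two intervals is a single point exactly when $\glo=\ghi$.
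\end{proof}

The activation levels cannot be omitted from the statement. Take a single variable with $\lstar=1$. Let $C_1=C_2=0$, and let $C_k=2^q$ for $2^q\le\log k<2^{q+1}$, where $q=0,1,\dots$. Then $\glo=1/2$ and $\ghi=1$, so $\eta\le2/3$ by~\eqref{eq:A}. At a jump of the schedule, $A_k\le C_{k-1}+\log k\sim\frac32C_k$. The limit points of the cut share therefore fill $[1/3,2/3]$, although $\ghi/(1+\ghi)=1/2$.

We next compute the threshold scale for three kinds of pools. The first contains the multiple-variable model, where the growth ratio of pure branching is known to be the smallest ratio of a variable~\cite{lebodic}.

\begin{corollary}\label{cor:pools}
Theorem~\ref{thm:main} applies to the following pools, with the stated profiles as $x\to\infty$.
\begin{enumerate}
\item Suppose the pool has finitely many distinct pairs, and at least one is repeated infinitely often. Let $\lstar$ be the least $\lambda_i$ among the infinitely repeated pairs. Then $B(x)=x/\lstar+O(1)$.
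\item Suppose $(\ell_i,r_i)=i^{-\alpha}(\ell,r)$ for $i\ge1$, where $0<\alpha<1$. Let $\psi$ belong to the pair $(\ell,r)$, and put $Q=\int_0^\infty\psi^-(t^{-\alpha})\,dt$. Then
\[
B(x)=\Bigl(\frac Q\alpha\Bigr)^{\alpha}\Bigl(\frac{x}{1-\alpha}\Bigr)^{1-\alpha}+O(1).
\]
\item Suppose $(\ell_i,r_i)=(\ell,r)/i$ for $i\ge1$. Then $B(x)=\ell\log x+O(1)$.
\end{enumerate}
The threshold scales are thus $\log k$, $(\log k)^{1-\alpha}$, and $\log\log k$.
\end{corollary}

\begin{proof}
All three pools are admissible. In the first, $\Psi(\lstar)$ is finite and $\Psi(\lambda)=\infty$ for $\lambda>\lstar$. So $x/\lstar\le B(x)\le(x+\Psi(\lstar))/\lstar$.

In the second, $t\mapsto\psi^-(\lambda t^{-\alpha})$ is nonincreasing, positive near $0$, eventually zero, and at most $\lambda\ell t^{-\alpha}$. Hence $0<Q<\infty$, and comparing the sum with the integral gives
\[
Q\lambda^{1/\alpha}-\frac{\lambda\ell}{1-\alpha}\le\Psi(\lambda)\le Q\lambda^{1/\alpha}.
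\]
By the weighted arithmetic--geometric mean inequality, the minimum of $x/\lambda+Q\lambda^{(1-\alpha)/\alpha}$ is the displayed main term.

In the third, only the variables $i\le\lambda/\lambda_1$ contribute to $\Psi(\lambda)$. By~\eqref{eq:elem}, $\Psi(\lambda)/\lambda=\ell\log(1+\lambda)+O(1)$ uniformly in $\lambda>0$. The infimum of $x/\lambda+\ell\log(1+\lambda)$ lies between $\ell+\ell\log(x/\ell)$ and $1+\ell\log(1+x)$.
\end{proof}

For example, harmonic cuts $c_i=c/i$ with $c>0$ prove the share $c\lstar/(1+c\lstar)$ in the first case, as in~\cite{jiang}. In the other two cases they prove asymptotically the whole target.

\section{A second threshold for polynomial time functions}\label{sec:time}

Following~\cite{kazachkov}, a \emph{time function} is a nondecreasing map $w:\mathbb Z_{\ge0}\to[1,\infty)$ with $w(0)=1$. The time of a tree $T$ is $\tau(T)=\sum_{v\in T}w(k(v))$. Only finitely many tree times lie below any given number, so minimal-time trees exist. We assume that the limits
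\[
p=\lim_{k\to\infty}\frac{\log w(k)}{\log k}\in[0,\infty),\qquad
\gamma=\lim_{k\to\infty}\frac{C_k}{B(\log k)}\in[0,\infty]
\]
exist. We say that $B$ has \emph{index} $\theta$ if $B(\xi x)/B(x)\to\xi^\theta$ as $x\to\infty$ for every $\xi>0$. Then $0\le\theta\le1$, since $B$ is increasing and satisfies~\eqref{eq:concave}. The profiles in Corollary~\ref{cor:pools} have indices $1$, $1-\alpha$, and $0$.

Different leaves of a minimal-time tree may lie below different numbers of cuts. We therefore measure the share at the leaf reached by a $\lambda$-walk. In a cut-and-branch tree every leaf has the same share, so there this agrees with the earlier definition.

\begin{theorem}\label{thm:time}
For an admissible pool, suppose that one of the following cases holds, and define $u$ and $\Gamma$ accordingly.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>p$, let $u=1$ and $\Gamma=\gamma$.
\item If $\gamma=0$, or if $\gamma<p$ and $B$ has index $1$, let $u=\Gamma=0$.
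\item If $0<\gamma\le p$ and $B$ has index $\theta<1$, let $u=(\gamma/p)^{1/(1-\theta)}$ and $\Gamma=\gamma u^\theta$.
\end{enumerate}
Let $T_Z$ prove $Z$ in minimal time, either among all B\&C trees or among cut-and-branch trees. Put $y=\log\tau(T_Z)/(1+pu)$. Choose any $\lambda=\lambda(Z)>0$ with $(y+\Psi(\lambda))/\lambda\le B(y)+1$, and let $V$ be the leaf of $T_Z$ reached by the $\lambda$-walk. Then, as $Z\to\infty$,
\[
\frac{B(y)}{Z}\to\frac1{1+\Gamma},\qquad
\frac{\min\{C_{k(V)},Z\}}{Z}\to\frac{\Gamma}{1+\Gamma}\quad\text{in probability}.
\]
In case (i), the largest share over all leaves has the same limit.
\end{theorem}

\begin{proof}
Let $t=\log\tau(T_Z)=(1+pu)y$. Since $\tau(T_Z)\ge S^*(Z)$, both $t$ and $y$ tend to infinity. Put $\beta(\xi)=B(\xi y)/B(y)$ and $\nu=y/(\lambda B(y))$. Using our $\lambda$ in the infimum that defines $B(\xi y)$ gives
\begin{equation}\label{eq:tangent}
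\beta(\xi)\le1+\nu(\xi-1)+1/B(y)\qquad(\xi\ge0).
\end{equation}
The case $\xi=0$ shows $\nu\le1+o(1)$. Also $\beta(\xi)\le\max\{1,\xi\}$ by~\eqref{eq:concave}.

\emph{A comparison tree.} Fix $\delta\in(0,1)$. Take $k=\lfloor e^{(1-\delta)uy}\rfloor$ root cuts, followed by the branching tree given by Lemma~\ref{lem:profile}(b) for $x=(1-\delta)y$ and $\eps=\delta$. As $u\le1$, this tree has $O(e^{(1-\delta)y})$ nodes. Each takes time at most $w(k)=e^{(1-\delta)puy+o(y)}$. For large $Z$ the tree is faster than $T_Z$, so it does not prove $Z$. Hence $Z>C_k+(1-\delta)^2B(y)$, where $B(\log k)\ge(1-\delta)B(uy)-O(1)$. For finite $\gamma$ we have $\gamma\beta(u)\to\Gamma$ in each of the three cases, and for $\gamma=\infty$ we have $u=1$. Letting $\delta\to0$ gives
\begin{equation}\label{eq:compare}
\liminf_{Z\to\infty}Z/B(y)\ge1+\Gamma .
\end{equation}

\emph{The leaves of $T_Z$.} For a leaf $v$ put $k=k(v)$ and $\xi=\xi(v)=y^{-1}\log\max\{k,1\}$. For each $j\le k$, the path to $v$ contains a node below exactly $j$ cuts. So $(k/2)\,w(\lceil k/2\rceil)\le e^t$, which implies $(1+p)\xi\le1+pu+o(1)$. Thus, uniformly over all leaves,
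\begin{equation}\label{eq:leaves}
\xi\le1+o(1),\qquad\beta(\xi)\le1+o(1),\qquad\log w(k(v))=(p\xi+o(1))y .
\end{equation}
Call a leaf \emph{typical} if $P_\lambda(v)\ge w(k(v))e^{-t}/t$. The leaf times add up to at most $e^t$, so $V$ is typical with probability at least $1-1/t$. By~\eqref{eq:walk}, a typical leaf has $\lambda g(v)\le\Psi(\lambda)+t+\log t-\log w(k(v))$, and therefore
\[
g(v)/B(y)\le1+p\nu(u-\xi)+o(1).
\]
If $\gamma=\infty$, this and~\eqref{eq:compare} give $g(v)=O(B(y))=o(Z)$, which proves the theorem.

Let $\gamma<\infty$. Then $C_{k(v)}=(\gamma\beta(\xi)+o(1))B(y)$ uniformly over all leaves. Since $Z\le g(v)+C_{k(v)}$, every typical leaf satisfies
\begin{equation}\label{eq:sandwich}
\Gamma-o(1)\le\frac{Z}{B(y)}-1\le\gamma\beta(\xi)+p\nu(u-\xi)+o(1).
\end{equation}
It remains to show that both the right side and $\gamma\beta(\xi)$ tend to $\Gamma$, uniformly over typical leaves.

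\emph{The case $\gamma>p$.} By~\eqref{eq:tangent}, the right side of~\eqref{eq:sandwich} is at most
\[
\gamma-(\gamma-p)(1-\beta(\xi))+o(1).
\]
Together with~\eqref{eq:leaves}, this forces $\beta(\xi)\to1$ and gives both limits. By~\eqref{eq:leaves}, no leaf has $C_{k(v)}>(\gamma+o(1))B(y)$, which gives the claim on the largest share.

\emph{The other cases.} If $\gamma=0$, then $u=0$ and the right side is at most $o(1)$, as required. Otherwise $B$ has an index $\theta$. By~\eqref{eq:tangent}, every limit point $\nu_0$ of $\nu$ satisfies $a^\theta\le1+\nu_0(a-1)$ for all $a>0$. Equality holds at $a=1$, so $\nu_0=\theta$. Thus $\nu\to\theta$.

If $\theta=0$, then $\Gamma=\gamma$ and the right side of~\eqref{eq:sandwich} is $\gamma\beta(\xi)+o(1)$. Again~\eqref{eq:leaves} forces $\beta(\xi)\to1$. If $\theta>0$, the monotone functions $\beta$ converge to the continuous function $a\mapsto a^\theta$, and hence do so uniformly on $[0,2]$. The right side is then $F(\xi)+o(1)$, where
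\[
F(a)=\gamma a^\theta+p\theta(u-a).
\]
In cases (ii) and (iii), $u$ is the unique maximizer of $F$ on $[0,2]$, and $F(u)=\Gamma$. So~\eqref{eq:sandwich} forces $\xi\to u$, which gives both limits.
\end{proof}

For the harmonically worsening cuts of~\cite{kazachkov}, the theorem shows exactly how much slowdown the share found in~\cite{jiang} can withstand.

\begin{corollary}\label{cor:time}
Consider the single-variable model with $c_i=c/i$, $c>0$, and $w(k)=k^{p+o(1)}$, where $p\ne c\lstar$. The minimal time $\tau^*(Z)$ satisfies
\[
\frac{\log\tau^*(Z)}{Z}\to\lstar\min\Bigl\{1,\frac{1+p}{1+c\lstar}\Bigr\}.
\]
In a minimal-time tree, the cut share at the end of the $\lstar$-walk tends in probability to $c\lstar/(1+c\lstar)$ if $p<c\lstar$, and to $0$ if $p>c\lstar$.
\end{corollary}

\begin{proof}
Here $B(x)=x/\lstar$ has index $1$, $\gamma=c\lstar$, and $\Psi(\lstar)=0$. Apply Theorem~\ref{thm:time} with $\lambda=\lstar$.
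\end{proof}

In the cases of Theorem~\ref{thm:time}, cut-and-branch trees attain the same limits as unrestricted trees. This does not come from a reduction that is valid for all pools. The following finite pools have $\rho=2$, and restricting cuts to the root costs them an exponential factor.

\begin{proposition}\label{prop:gap}
Let the pool consist of $n$ copies of $(1,2)$, and let $c_i=1/i$, $w(k)=k+1$, and $Z=1.1n$. Every cut-and-branch tree proving $Z$ is slower than a minimal-time tree by a factor $\Omega(e^{n/20})$.
\end{proposition}

\begin{proof}
Let $\lambda=\log\frac{1+\sqrt5}2=0.4812\ldots$, the common zero of all $\psi_i$. Lemma~\ref{lem:profile}(a) gives $L(z)\ge e^{\lambda z}$. Branching alone proves at most $n$, so a cut-and-branch tree with $k$ cuts needs $C_k\ge0.1n$. Since $w(k)\ge e^{C_k-1}$, its time is at least
\[
w(k)L(Z-C_k)\ge e^{\lambda Z+(1-\lambda)C_k-1}\ge e^{\lambda Z+n/20-1}.
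\]

Alternatively, branch until the gain reaches $Z$ or the variables run out. All leaves of this tree have $g(v)<Z+2$, so it has $O(e^{\lambda Z})$ nodes by~\eqref{eq:walk}. A leaf with $g(v)<Z$ has depth $n$ and fewer than $0.1n$ steps of gain $2$. By the entropy bound for binomial sums, there are at most $e^{0.326n}$ such leaves. Each lacks at most $0.1n$, which $\lceil e^{0.1n}\rceil$ cuts supply in time $O(e^{0.2n})$. As $0.526<1.1\lambda$, the total time is $O(e^{\lambda Z})$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The power of $k$ cuts should be compared with $B(\log k)$, the bound that branching proves with about $k$ nodes. For tree size, this comparison and the activation levels determine all limit points of the cut share, for every admissible pool and every schedule. The logarithmic threshold of~\cite{jiang} corresponds to a linear profile.

Our results for time functions are less complete. Theorem~\ref{thm:time} does not cover $0<\gamma\le p$ when $B$ has no index, nor the critical case $\gamma=p>0$ with index $1$. It also leaves out oscillating schedules and superpolynomial node times. Proposition~\ref{prop:gap} suggests that a full answer may have to interleave cuts with branching. We have also not treated gains that depend on the outcomes of earlier branchings.

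\begin{thebibliography}{9}

\bibitem{anderson}
D.~Anderson, P.~Le Bodic, and K.~Morgan.
Further results on an abstract model for branching and its application to mixed integer programming.
\emph{Mathematical Programming}, 190(1):811--841, 2021.

\bibitem{basu}
A.~Basu, M.~Conforti, M.~Di Summa, and H.~Jiang.
Complexity of branch-and-bound and cutting planes in mixed-integer optimization---II.
\emph{Combinatorica}, 42(Suppl 1):971--996, 2022.

\bibitem{gomory}
R.~E. Gomory.
Outline of an algorithm for integer solutions to linear programs.
\emph{Bulletin of the American Mathematical Society}, 64(5):275--278, 1958.

\bibitem{han}
B.~Han and A.~M. Kazachkov.
The strength of root cuts in an extended abstract branch-and-cut model.
In \emph{Integer Programming and Combinatorial Optimization}, pages 474--490. Springer, 2026. Extended version: arXiv:2610.31774.

\bibitem{jiang}
H.~Jiang.
Sharp logarithmic thresholds for cut schedules in an abstract branch-and-cut model.
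arXiv:2607.06343, 2026.

\bibitem{kazachkov}
A.~M. Kazachkov, P.~Le Bodic, and S.~Sankaranarayanan.
An abstract model for branch and cut.
\emph{Mathematical Programming}, 206(1):175--202, 2024.

\bibitem{kullmann}
O.~Kullmann.
Fundaments of branching heuristics.
In \emph{Handbook of Satisfiability}, pages 205--244. IOS Press, 2009.

\bibitem{land}
A.~H. Land and A.~G. Doig.
An automatic method of solving discrete programming problems.
\emph{Econometrica}, 28(3):497--520, 1960.

\bibitem{lebodic}
P.~Le Bodic and G.~Nemhauser.
An abstract model for branching and its application to mixed integer programming.
\emph{Mathematical Programming}, 166(1):369--405, 2017.

\end{thebibliography}

\end{document}
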